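# ROC AUC from Precision-Recall AUC at Every Class Imbalance: Sharp Limits and Consequences for Model Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

When the score distribution within each class is held fixed, the Precision-Recall AUC ($AUC_{PR}$) of a classifier varies with the class imbalance, while its ROC AUC ($AUC_{ROC}$) does not. We ask whether $AUC_{PR}$, known at *every* imbalance, determines $AUC_{ROC}$. It does not. Over all ROC curves, concave or not, we find the exact set of pairs of $AUC_{ROC}$ values of two classifiers whose $AUC_{PR}$ agree at every imbalance. The largest gap is $\ln 2-\frac12\approx0.193$, and it is about $0.162$ for curves that never fall below the diagonal. We also show that a concave ROC curve is determined among all ROC curves by its $AUC_{PR}$ values if and only if $FPR/TPR$ is constant or $FPR/TPR^2$ is nondecreasing. Finally, for curves that are concave or never fall below the diagonal, we find how much $AUC_{ROC}$ a model can lose while winning on $AUC_{PR}$ at every imbalance.

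## 1. Introduction

Let $a$ be the ratio of negative to positive examples. (Mihelich et al., 2024) ask how far $AUC_{ROC}$ can move once $AUC_{PR}$ is fixed at one value of $a$. Reweighting the negatives gives a whole function $a\mapsto AUC_{PR}(a)$, which we call the *PR profile* of the model. One might expect this function to contain the ROC curve, or at least its area. We determine to what extent it does. Our contributions are the following.

1. Put $\phi(s)=s^2-s\ln s$. We prove that two numbers $u_1\ge u_2$ in $[0,1]$ are the $AUC_{ROC}$ of two ROC curves with the same PR profile if and only if
$$\phi^{-1}(u_1)+\phi^{-1}(1-u_2)\le1 .$$
No shape constraint is placed on the curves. The largest gap is $\ln2-\frac12$. We also give the sharp bound for curves that never fall below the diagonal.

2. We characterize the concave ROC curves that share their profile with no other ROC curve. A power curve $TPR=FPR^{1/k}$ with $k>1$ has this property exactly when $AUC_{ROC}\ge2/3$. An equal-variance binormal curve with positive separation never has it.

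3. We treat a model that has the higher $AUC_{PR}$ at every imbalance. We give sharp bounds on its deficit in $AUC_{ROC}$ when both curves stay on or above the diagonal, and when both are concave. In the concave case the deficit can reach about $0.108$.

4. We show that the region in item 1 is also the exact limiting region for the usual average precision of finite rankings, as the number of positives grows.

The proofs are elementary, and all extremal curves are explicit.

## 2. Related Work

At a fixed imbalance, (Davis & Goadrich, 2006) proved that dominance of curves is the same in ROC and PR space, and observed that the two areas can still order models differently. (Boyd et al., 2012) computed the smallest possible $AUC_{PR}$. The closest work to ours is (Mihelich et al., 2024), who study the range of each area given the other, again at one imbalance. We borrow their coordinates and their integral expression for $AUC_{PR}$. Our proofs do not use their bounds.

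The dependence on the imbalance has also been studied. (Landgrebe et al., 2006) and (Williams, 2021) describe how PR curves change with the class prior, and (Siblini et al., 2020) evaluate precision-based metrics at a reference prior. The PR profile itself appears in (Brabec et al., 2020), who show that two profiles can cross and recommend plotting them.

A third line of work explains why the two areas disagree. (Su et al., 2013), (Zhou et al., 2020) and (McDermott et al., 2024) show in different forms that $AUC_{PR}$ gives extra weight to errors among the highest scores, whereas $AUC_{ROC}$ weights all errors equally.

To our knowledge, the inverse problem of recovering ROC information from the whole profile has not been considered. Two of our tools are classical: uniqueness in the Hausdorff moment problem, and the comparison of integrals by majorization (Hardy et al., 1952).

## 3. Results

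We first identify the information carried by a profile. We then prove the main theorem and study when a curve can be recovered.

### 3.1. Notations

As in (Mihelich et al., 2024), we describe a ROC curve by its false positive rate $f(x)$ at recall $x$. A *curve* is a nondecreasing, right-continuous function $f:(0,1)\to[0,1]$. Tied scores are ordered at random. Every curve comes from a classifier: with $X$ uniform on $(0,1)$, score positives by $-f(X)$ and negatives by $-X$.

Write $g(x)=f(x)/x$. At imbalance $a>0$, the precision at recall $x$ is $x/(x+af(x))$. The two areas are therefore

$$AUC_{ROC}(f)=1-\int_0^1f(x)\,dx,\qquad P_f(a):=AUC_{PR}(f;a)=\int_0^1\frac{dx}{1+ag(x)}. \tag{1}$$

Two curves are *equivalent*, written $f_1\sim f_2$, if $P_{f_1}(a)=P_{f_2}(a)$ for all $a>0$.

We write $|E|$ for Lebesgue measure, $z_+=\max(z,0)$ and $0\ln0=0$. The law of $g(X)$ is $\mu_f$, and its distribution function is $F(t)=|\{g\le t\}|$.

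A curve is *above chance* if $f(x)\le x$ for all $x$. Its ROC curve is *concave* if $f$ is convex and $f(0+)=0$. In that case $g$ is nondecreasing and $g\le1$. Calibrated scores have concave ROC curves (Gneiting & Vogel, 2018).

### 3.2. What the PR profile determines

**Theorem 3.1.** *We have $f_1\sim f_2$ if and only if $\mu_{f_1}=\mu_{f_2}$. It suffices that the two profiles agree on a nonempty open interval.*

**Demonstration 3.2.** By (1), the law determines the profile. Conversely, $P_f$ is holomorphic on $\operatorname{Re}a>0$, so its values on an interval determine it everywhere. Put $Z=g(X)/(1+g(X))\in[0,1)$. For $|a-1|<1$,

$$P_f(a)=\mathbb E\,\frac{1-Z}{1+(a-1)Z}=\sum_{k\ge0}(1-a)^k\left(\mathbb EZ^k-\mathbb EZ^{k+1}\right).$$

The profile thus gives all the moments of the bounded variable $Z$. These determine the law of $Z$, hence $\mu_f$. ∎

**Remark 3.1.** The profile records how often each precision occurs and forgets the recalls at which it occurs. A nondecreasing right-continuous $g$ is determined by its law, so two equivalent *concave* ROC curves are equal. In general, the curves equivalent to $f$ correspond to the rearrangements $g_1$ of $g$ for which $xg_1(x)$ is nondecreasing and at most $1$. This constraint is what limits the change in $AUC_{ROC}$.

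### 3.3. Main theorem: pairs of $AUC_{ROC}$ with a common PR profile

The function $\phi(s)=s^2-s\ln s$ satisfies $\phi'(s)=2s-1-\ln s\ge\ln2$. It is therefore an increasing bijection of $[0,1]$.

**Theorem 3.3.** *Let $(u_1,u_2)\in[0,1]^2$. There are curves $f_1\sim f_2$ with $AUC_{ROC}(f_i)=u_i$ if and only if*

$$\phi^{-1}(u_1)+\phi^{-1}(1-u_2)\le1\quad\text{and}\quad\phi^{-1}(u_2)+\phi^{-1}(1-u_1)\le1. \tag{2}$$

*In particular,*

$$\max_{f_1\sim f_2}\big|AUC_{ROC}(f_1)-AUC_{ROC}(f_2)\big|=\ln2-\tfrac12 .$$

We denote the set defined by (2) by $\mathcal R$. The proof treats the two sides of the diagonal separately. Put

$$A(f)=\int_0^1(x-f(x))_+\,dx,\qquad B(f)=\int_0^1(f(x)-x)_+\,dx,$$

so that $AUC_{ROC}(f)=\frac12+A(f)-B(f)$. We need three lemmas. The first turns the monotonicity of $f$ into a constraint on $\mu_f$.

**Lemma 3.4.** *For every curve and every $t>0$,*

$$\int_0^1(tx-f(x))_+\,dx\le\frac t2\,|\{g<t\}|^2,\qquad B(f)\le\frac12\,|\{g>1\}|^2 .$$

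*Proof of the Lemma.* Let $E=\{g<t\}$ and $x\in E$. If $f(x)/t<z\le x$, then $f(z)\le f(x)<tz$, so $z\in E$. Hence

$$x-f(x)/t\le|E\cap(0,x]|.$$

Integrating over $x\in E$ gives the first inequality, because $\int_E|E\cap(0,x]|\,dx=|E|^2/2$.

Now let $E'=\{g>1\}$ and $x\in E'$. If $x\le z<f(x)$, then $z<1$ and $f(z)\ge f(x)>z$. Hence $f(x)-x\le|E'\cap[x,1)|$. Integrating over $E'$ gives the second inequality. ∎

The second lemma is the main step. For $s\in[0,1]$, define

$$\chi(s)=s-\frac{s^2}2+(1-s)\ln(1-s).$$

**Lemma 3.5.** *Let $f$ be a curve, $s=\sqrt{2A(f)}$, $b=1-s$, and $F^*(t)=(1-b/t)_+$ for $t>0$. Then*

$$\int_t^1F\ \ge\ \int_t^1F^*\qquad\text{for all }t\in[0,1]. \tag{3}$$

*Moreover, every curve $f_2\sim f$ satisfies*

$$A(f_2)\ \ge\ \frac12\int_0^1F^2\ \ge\ \chi(s). \tag{4}$$

*Proof of the Lemma.* Put $M(\tau)=\int_{\{g\le\tau\}}x\,dx$. Among sets of a given measure, the integral of $x$ is smallest on an initial interval and largest on a terminal one. Together with Fubini's theorem, this gives

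$$F^2\le2M\le2F-F^2,\qquad\int_0^tM=\int_0^1(tx-f(x))_+\,dx. \tag{5}$$

By Theorem 3.1, $f_2$ has the same $F$ as $f$. Applying (5) to $f_2$ with $t=1$ proves the first inequality of (4).

The remaining claims are trivial if $s=0$. If $s=1$, then $f=0$ and they are equalities. We assume $0<b<1$ from now on.

Split $2A(f)=2\int_0^1M$ at a point $t\in(0,1]$. We use Lemma 3.4 below $t$ and (5) above $t$:

$$s^2\le tF(t)^2+\int_t^1(2F-F^2). \tag{6}$$

For $t\in[b,1]$, the function $F^*$ gives equality in (6), since

$$t\Big(1-\frac bt\Big)^2+\int_t^1\Big(1-\frac{b^2}{\tau^2}\Big)d\tau=(1-b)^2=s^2. \tag{7}$$

Let $K(t)=\int_t^1(F^*-F)$, and suppose that $\max_{[0,1]}K>0$. The function $K$ is nondecreasing on $[0,b]$ and $K(1)=0$, so the maximum is attained at some $t_0\in[b,1)$. For $t\ge t_0$,

$$I(t):=\int_{t_0}^t(F^*-F)=K(t_0)-K(t)\ge0 .$$

Dividing by $t-t_0$ and using right continuity gives $F(t_0)\le F^*(t_0)$. On $[t_0,1]$, concavity of $p\mapsto2p-p^2$ gives

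$$2F-F^2\le2F^*-(F^*)^2-\frac{2b}{\tau}(F^*-F).$$

Integration by parts gives

$$\int_{t_0}^1\frac{F^*-F}{\tau}\,d\tau=I(1)+\int_{t_0}^1\frac{I(\tau)}{\tau^2}\,d\tau\ge K(t_0).$$

Inserting these three facts in (6) at $t=t_0$ and using (7), we obtain $s^2\le s^2-2bK(t_0)$. This is a contradiction. Hence $K\le0$, which is (3).

Finally, $K'=F-F^*$ almost everywhere, $K(1)=0$, and $F^*$ is nondecreasing and vanishes near $0$. Therefore

$$\int_0^1\big(F^2-(F^*)^2\big)\ge2\int_0^1F^*K'=-2\int_0^1(F^*)'K\ge0 .$$

Since $\frac12\int_0^1(F^*)^2=\frac12(1-b^2)+b\ln b=\chi(s)$, this proves (4). ∎

The third lemma transfers this bound to the other side of the diagonal. For a curve $f$, let $\tilde f(y)=|\{x:f(x)\le y\}|$ be its mirror image in the diagonal. It is again a curve.

**Lemma 3.6.** *We have $A(\tilde f)=B(f)$. If $f_1\sim f_2$, then $\tilde f_1\sim\tilde f_2$.*

*Proof of the Lemma.* Outside a null subset of the unit square, $x<\tilde f(y)$ is equivalent to $y>f(x)$. So $A(\tilde f)$ and $B(f)$ both equal the area of $\{x<y<f(x)\}$.

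For the second claim, fix $a>0$ and put $J(t)=\int_0^t a\tau(1+a\tau)^{-2}d\tau$. By Tonelli's theorem and the substitution $y=\tau x$,

$$\begin{aligned}1-P_{\tilde f}(1/a)&=\int_0^1\!\!\int_0^{\tilde f(y)}\frac{ay}{(x+ay)^2}\,dx\,dy=\int_0^1\!\!\int_{f(x)}^1\frac{ay}{(x+ay)^2}\,dy\,dx\\&=\int_0^1J(1/x)\,dx-\int J\,d\mu_f .\end{aligned}$$

Both terms are finite, because $g(x)\le1/x$ and $J(t)\le a^{-1}\ln(1+at)$. The last expression depends on $f$ only through $\mu_f$, so Theorem 3.1 gives the claim. ∎

**Demonstration 3.7 (of Theorem 3.3).**

*Necessity.* Let $f_1\sim f_2$ have common law $\mu$. Put $s=\sqrt{2A(f_1)}$ and $r=\sqrt{2B(f_2)}$. By Lemma 3.4,

$$s+r\le\mu([0,1))+\mu((1,\infty))\le1 .$$

Lemma 3.5 gives $A(f_2)\ge\chi(s)$. By Lemma 3.6 it also applies to $\tilde f_2\sim\tilde f_1$, and gives $B(f_1)\ge\chi(r)$. With $V(s,r)=\frac12+\frac{s^2}2-\chi(r)$, we obtain

$$u_1\le V(s,r),\qquad1-u_2\le V(r,s). \tag{8}$$

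If $s+r<1$, we move $(s,r)$ to the line $s+r=1$ without decreasing either right-hand side. The function $\chi'(z)=-z-\ln(1-z)$ increases from $0$ to $\infty$ on $[0,1)$, and

$$\chi''(z)=\frac z{1-z},\qquad\chi'(z)=\sum_{k\ge2}\frac{z^k}k\le\frac{z^2}{2(1-z)} .$$

For $\theta\ge0$, define $s_\theta$ and $r_\theta$ by

$$\chi'(s_\theta)=\chi'(s)+\theta,\qquad\chi'(r_\theta)=\chi'(r)+\theta.$$

Both increase continuously to $1$, so their sum reaches $1$ at some $\theta_0$. For $0<\theta<\theta_0$,

$$\frac d{d\theta}V(s_\theta,r_\theta)=1-s_\theta-\chi'(r_\theta)\frac{1-r_\theta}{r_\theta}\ge1-s_\theta-\frac{r_\theta}2\ge0 .$$

The same holds with $s$ and $r$ exchanged.

Thus (8) holds with $(s,r)$ replaced by $(\sigma,1-\sigma)$ for some $\sigma\in[0,1]$. Direct substitution gives $V(\sigma,1-\sigma)=\phi(\sigma)$, so

$$u_1\le\phi(\sigma),\qquad1-u_2\le\phi(1-\sigma). \tag{9}$$

This is the first inequality of (2). Exchanging the curves gives the second.

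*The extremal pairs.* For $0<s<1$, define the curves

$$f_s^+(x)=\begin{cases}\dfrac x{s+x},&x<1-s,\\[2mm]1-s,&x\ge1-s,\end{cases}\qquad f_s^-(x)=\begin{cases}\dfrac{(1-s)x}{1-x},&x<s,\\[2mm]1,&x\ge s.\end{cases} \tag{10}$$

Their ratios satisfy $g_s^+(x)=g_s^-(x+s)$ on $(0,1-s)$ and $g_s^+(x)=g_s^-(1-x)$ on $(1-s,1)$. They have the same law, so $f_s^+\sim f_s^-$. Integration gives

$$AUC_{ROC}(f_s^+)=\phi(s),\qquad AUC_{ROC}(f_s^-)=1-\phi(1-s). \tag{11}$$

*Sufficiency.* For $0\le\lambda\le1$, replace a curve $f$ by

$$x\mapsto\begin{cases}\lambda f(x/\lambda),&x<\lambda,\\x,&x\ge\lambda.\end{cases} \tag{12}$$

This changes $\mu_f$ into $\lambda\mu_f+(1-\lambda)\delta_1$, so it preserves equivalence. It multiplies $AUC_{ROC}-\frac12$ by $\lambda^2$. Hence, if a pair is attainable, so is the whole segment joining it to $(\frac12,\frac12)$.

Since $\mathcal R$ is compact, it remains to attain the farthest point of $\mathcal R$ on each half-line from $(\frac12,\frac12)$. If that point is interior to the unit square, one inequality of (2) is an equality, and (11) attains it, possibly after exchanging the curves. Otherwise (2) forces the point to be $(0,0)$ or $(1,1)$. These are attained by $f_1=f_2=1$ and $f_1=f_2=0$.

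*The largest gap.* By (9),

$$u_1-u_2\le-\sigma\ln\sigma-(1-\sigma)\ln(1-\sigma)-2\sigma(1-\sigma). \tag{13}$$

The right-hand side is symmetric about $\frac12$ and has second derivative $4-1/(\sigma(1-\sigma))\le0$. Its maximum is $\ln2-\frac12$, which is attained by the pair $f_{1/2}^\pm$. ∎

**Remark 3.2.** The gap (13) along the boundary of $\mathcal R$ is the binary entropy minus the Gini impurity. The last step of the proof is a special case of Pinsker's inequality.

### 3.4. Curves above chance

The curves (10) cross the diagonal. Most of the gap remains when this is forbidden. Being above chance means that $\mu_f([0,1])=1$, so it is preserved by equivalence.

**Corollary 3.8.** *If $f_1$ is above chance, $AUC_{ROC}(f_1)=u$ and $f_2\sim f_1$, then*

$$AUC_{ROC}(f_2)\ge\tfrac12+\chi\big(\sqrt{2u-1}\big).$$

*Equality is attained for every $u\in[\frac12,1]$. The largest gap between equivalent curves above chance is $b_*(1-b_*)\approx0.1619$, where $b_*\approx0.2032$ is the root of $\ln b=2b-2$ in $(0,1)$.*

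**Demonstration 3.9.** Here $B(f_1)=B(f_2)=0$, so the bound is (4). For equality, put $b=1-\sqrt{2u-1}$ and take

$$f_1(x)=\min(x,b),\qquad f_2(x)=x\min\Big(1,\frac b{1-x}\Big).$$

Then $g_2(x)=g_1(1-x)$, so the curves are equivalent. Their areas are $u$ and $1-b^2/2+b\ln b=\frac12+\chi(1-b)$.

The gap is $b^2-b-b\ln b$. Its derivative $2b-2-\ln b$ is positive on $(0,b_*)$ and negative on $(b_*,1)$. At $b_*$ the gap equals $b_*(1-b_*)$. ∎

### 3.5. Concave ROC curves that are determined by their profile

By Remark 3.1, a concave ROC curve can be recovered from its profile if concavity is known in advance. The next theorem says when this prior knowledge is unnecessary.

**Theorem 3.10.** *Let $f$ have a concave ROC curve. Then $f$ is the only curve with its PR profile if and only if $f(x)/x$ is constant or $f(x)/x^2$ is nondecreasing on $(0,1)$. Any other curve with the same profile has a strictly larger $AUC_{ROC}$.*

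**Demonstration 3.11.**

*Each condition implies uniqueness.* If $g$ is constant, $\mu_f$ is a point mass and uniqueness is immediate.

Suppose that $g(x)/x$ is nondecreasing. For $0<v<w$, the inequality $g(x)\le w$ implies $g(xv/w)\le v$. Hence

$$F(w)\le\frac wv\,F(v). \tag{14}$$

In particular, $F$ is continuous on $(0,\infty)$.

Let $f_1\sim f$. It suffices to show that $g_1$ is nondecreasing. If it is not, there are $x$ and $w$ such that

$$v:=\inf_{[x,1)}g_1<w<g_1(x).$$

Here $v\ge f_1(x)>0$, and $F(v)=|\{g_1<v\}|\le x$. Put $x'=f_1(x)/w$, so that $x'>x$.

Take any $y>x$ with $g_1(y)<w$, and let

$$z=\sup\{z'\in[x,y]:g_1(z')\ge w\}.$$

We have $x'<y$ and $f_1(x')\ge f_1(x)=wx'$, so $z\ge x'$. Monotonicity of $f_1$ gives $f_1(y)\ge wz$, that is, $y\ge zw/g_1(y)$. Since $v\le g_1<w$ on $(z,y]$ and $F$ is continuous at $v$,

$$F(w)-F(v)\ge y-z\ge x'\Big(\frac w{g_1(y)}-1\Big).$$

Letting $g_1(y)$ approach $v$ gives $F(w)-F(v)\ge x'(w/v-1)$. But (14) gives $F(w)-F(v)\le x(w/v-1)$. This contradicts $x'>x$.

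*If both conditions fail, there is another curve.* The convex function $f$ is locally Lipschitz. Since $f/x^2$ is not nondecreasing, there is a point of differentiability $x_0$ with $x_0f'(x_0)<2f(x_0)$. Then $f(x_0)>0$, and convexity gives $x_0f'(x_0)\ge f(x_0)$.

We claim that there is an interval $(p,q)$, with $0\le p<q<1$, on which $g$ is positive and nonconstant and

$$(\ln g)'(p+q-x)\le1/x\quad\text{for almost every }x\in(p,q). \tag{15}$$

- Suppose that $x_0f'(x_0)>f(x_0)$. Then $0<(\ln g)'(x_0)<1/x_0$. The derivative of a convex function is continuous on the set where it exists. So for $q>x_0$ close enough to $x_0$, we have $0<(\ln g)'\le1/q$ almost everywhere on $(x_0,q)$. Take $p=x_0$.

- Suppose that $x_0f'(x_0)=f(x_0)$. The tangent at $x_0$ passes through the origin, so $g\ge g(x_0)$ everywhere. Thus $g=g(x_0)>0$ on a maximal interval $(0,x_1]$, and $x_1<1$ because $g$ is not constant. Let $L>0$ be a Lipschitz constant of $\ln g$ near $x_1$. Take $p=0$ and $q=x_1+\varepsilon$, with $\varepsilon\le1/L$ small. The left side of (15) is at most $L$ for $x<\varepsilon$ and vanishes for $x>\varepsilon$.

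Now reverse $g$ on this interval. Set $g_1(x)=g(p+q-x)$ on $[p,q)\cap(0,1)$, and $g_1=g$ elsewhere. By (15), $f_1(x)=xg_1(x)$ is nondecreasing on $(p,q)$. Its jumps at the endpoints are upward, and $f_1(x)\le x$. So $f_1$ is a curve. It differs from $f$ and has the same law.

*Comparison of the areas.* For any $f_1\sim f$,

$$\int_0^1f_1=\int_0^\infty\!\int_{\{g_1>t\}}x\,dx\,dt .$$

Among sets of measure $1-F(t)$, the terminal interval $\{g>t\}$ is the only maximizer of the inner integral, up to null sets. Hence $\int f_1\le\int f$, with equality only if $f_1=f$. ∎

**Remark 3.3.** The power curve $f(x)=x^k$ with $k>1$ has $AUC_{ROC}=k/(k+1)$. It is determined by its profile exactly when $k\ge2$, that is, when $AUC_{ROC}\ge2/3$.

The binormal curve $f(x)=\Phi(\Phi^{-1}(x)-d)$ with $d>0$ is never determined. Its ROC curve is strictly concave, and $f(x)/x^2\to\infty$ as $x\to0$, because $\ln\Phi(z-d)-2\ln\Phi(z)\sim z^2/2$ as $z\to-\infty$.

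## 4. Consequences of the Previous Theorems

### 4.1. Equal $AUC_{PR}$ at every imbalance does not mean similar $AUC_{ROC}$

The table gives the smallest $AUC_{ROC}$ of the second model, over all equivalent pairs in which the first model has the stated $AUC_{ROC}$.

| $AUC_{ROC}$ of the first model | 0.80 | 0.90 | 0.95 | 0.99 |
|---|---|---|---|---|
| All curves (Theorem 3.3) | 0.616 | 0.752 | 0.845 | 0.954 |
| Above chance (Corollary 3.8) | 0.639 | 0.757 | 0.846 | 0.954 |

Since $\phi'(1)=1$, a model that misranks a fraction $\varepsilon\to0$ of positive-negative pairs can share its profile with one that misranks a fraction $(1+o(1))\,\varepsilon\ln(1/\varepsilon)$.

The profile is still much more informative than a single value. At $a=100$, the curve $f=\frac18$ has $AUC_{ROC}=0.875$ and $AUC_{PR}\approx0.038$, values discussed by (Davis & Goadrich, 2006) and (Mihelich et al., 2024). A step curve $\mathbf 1\{x\ge u\}$ has the same $AUC_{PR}$ with $AUC_{ROC}=u\approx0.033$. Agreement at every imbalance would force an $AUC_{ROC}$ of at least $0.713$.

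Over all curves, the best rule for predicting $AUC_{ROC}$ from the profile has worst-case error exactly $\frac12(\ln2-\frac12)\approx0.097$. The midpoint of the infimum and supremum of the compatible values achieves this error, and the pair $f^\pm_{1/2}$ shows that no rule does better.

### 4.2. When one model has the higher $AUC_{PR}$ at every imbalance

Write $\gamma_i=2AUC_{ROC}(f_i)-1$ for the Gini coefficient. Let $\eta(z)=-z\ln z/(1-z)$, with $\eta(1)=1$.

**Corollary 4.1.** *Suppose that $P_{f_2}(a)\ge P_{f_1}(a)$ for all $a>0$.*

*(i) If both curves are above chance and $s=\sqrt{\gamma_1}$, then $\sqrt{\gamma_2}\ge s+(1-s)\ln(1-s)$.*

*(ii) If both ROC curves are concave, then $\gamma_1\le\eta(\gamma_2)$.*

*For every $\gamma_1\in(0,1)$, each bound is attained in its class by a pair with $P_{f_2}(a)>P_{f_1}(a)$ for all $a>0$.*

**Demonstration 4.2.** Put $m_i=\int_0^1g_i=1-\int_0^1F_i$. Since $(1-P_{f_i}(a))/a\to m_i$ as $a\to0$, we have $m_2\le m_1$.

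(i) The first inequality of (4), the Cauchy–Schwarz inequality, and (3) at $t=0$ give

$$\sqrt{\gamma_2}\ge\int_0^1F_2\ge\int_0^1F_1\ge s+(1-s)\ln(1-s).$$

Equality holds for $f_1(x)=\min(x,1-s)$ and $f_2(x)=x\mathbf 1\{x\ge1-m_1\}$. Here $g_2$ takes only the values $0$ and $1$ and has the same mean as $g_1$. Strict convexity of $t\mapsto1/(1+at)$ gives $P_{f_2}>P_{f_1}$.

(ii) As $g_1$ is nondecreasing, Chebyshev's integral inequality gives $\int xg_1\ge m_1/2$. Hence $\gamma_1\le1-m_1\le1-m_2$.

Put $z=\gamma_2$. The case $z=1$ is trivial. Otherwise let $h(x)=(x-z)_+/(1-z)$, so that $\int(f_2-h)=0$. The difference $f_2-h$ is nonnegative on $(0,z]$, is convex on $(z,1)$, and has a nonpositive limit at $1$. It is therefore nonnegative up to some point and nonpositive after it. Since $1/x$ is decreasing, $\int(f_2-h)/x\ge0$. Thus

$$m_2\ge\int_0^1\frac{h(x)}x\,dx=1-\eta(z),$$

which proves the bound.

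Equality holds for $f_2=h$ and $f_1(x)=(1-\eta(z))x$. For $0<z<1$, Jensen's inequality gives $P_{f_2}>P_{f_1}$, and $\gamma_1=\eta(z)$ takes every value in $(0,1)$. ∎

Numerically, the largest deficit in $AUC_{ROC}$ is about $0.206$ in case (i) and $0.108$ in case (ii). For example, a concave ROC curve with area about $0.658$ has a strictly higher $AUC_{PR}$, at every imbalance, than a concave ROC curve with area about $0.766$.

### 4.3. Finite datasets

Consider a ranking without ties of $N^+$ positives and $N^-$ negatives. Let $n_k$ be the number of negatives ranked above the $k$-th positive. When the negatives are weighted to produce imbalance $a$, the usual average precision is

$$AP(a)=\frac1{N^+}\sum_{k=1}^{N^+}\frac1{1+a\rho_k},\qquad\rho_k=\frac{n_k/N^-}{k/N^+}.$$

Six examples already show the phenomenon. The rankings $(-,-,+,+,-,-)$ and $(-,+,-,-,-,+)$ have $\rho=(1,\frac12)$ and $\rho=(\frac12,1)$. Their average precisions agree for all $a$, while their $AUC_{ROC}$ are $\frac12$ and $\frac38$.

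**Corollary 4.3.** *Consider pairs of rankings of a common dataset, without ties, whose $AP(a)$ agree for all $a>0$. As $N^+\to\infty$, with $N^-$ unrestricted, the set of limit points of their pairs of $AUC_{ROC}$ is exactly $\mathcal R$.*

**Demonstration 4.4.** Write $n=N^+$. Associate with a ranking the curve $f^{(n)}$ equal to $n_k/N^-$ on $[\frac{k-1}n,\frac kn)$. It has the same $AUC_{ROC}$ as the ranking, and

$$AP(a)=\int_0^1\frac{x_n}{x_n+af^{(n)}(x)}\,dx,\qquad x_n=\frac{\lfloor nx\rfloor+1}n .$$

Given a sequence of pairs, Helly's selection theorem provides a subsequence along which both step curves converge almost everywhere to curves. By dominated convergence, the areas converge and the two limits are equivalent. Every limit point therefore lies in $\mathcal R$.

Conversely, take integers $i,j\ge1$ with $\ell=i+j\le n$. Define

$$\rho_k^+=\begin{cases}\ell/(j+k),&k\le i,\\i/k,&i<k\le\ell,\\1,&k>\ell,\end{cases}\qquad\rho_k^-=\begin{cases}i/(\ell+1-k),&k\le j,\\\ell/k,&j<k\le\ell,\\1,&k>\ell.\end{cases}$$

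Both sequences $k\rho_k^\pm/n$ are nondecreasing, rational and contained in $[0,1]$. Taking for $N^-$ a common denominator turns them into two rankings. Their average precisions agree for all $a$, because $\rho^-$ is a permutation of $\rho^+$.

If $\ell/n\to\lambda\in(0,1]$ and $j/\ell\to s\in(0,1)$, the step curves converge almost everywhere to the pair (10) transformed by (12). By Demonstration 3.7, the resulting pairs of areas and their mirror images are dense in $\mathcal R$. The set of limit points is closed, so it equals $\mathcal R$. ∎

## 5. Conclusion

Knowing $AUC_{PR}$ at every imbalance amounts to knowing the distribution of $FPR/TPR$ over the positives. This determines the ROC curve if it is known to be concave. Over all curves, it leaves a worst-case ambiguity of exactly $\ln2-\frac12$ in $AUC_{ROC}$, and we have described every pair of values that can occur. Even among concave curves, a model can win on $AUC_{PR}$ at every imbalance and lose more than $0.1$ of $AUC_{ROC}$. A plot of $AUC_{PR}$ against the imbalance therefore does not replace $AUC_{ROC}$.

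Our main theorem ranges over all profiles. We have not determined the exact set of $AUC_{ROC}$ values compatible with an arbitrary given profile.

## Impact Statement

This work is theoretical. It may help readers of empirical studies avoid drawing conclusions about one metric from measurements of the other.
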